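\documentclass{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\LJP}{\mathsf{LJP}}
\newcommand{\LJT}{\mathsf{LJT}}
\newcommand{\LJQ}{\mathsf{LJQ}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Up}{{\Uparrow}}
\newcommand{\Dn}{{\Downarrow}}
\newcommand{\To}{\Longrightarrow}
\newcommand{\thunk}{\mathsf{thunk}}
\newcommand{\cothunk}{\mathsf{cothunk}}
\newcommand{\inj}{\mathsf{in}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\abort}{\mathsf{abort}}
\newcommand{\dlv}{\mathsf{dlv}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\coret}{\mathsf{coret}}
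\newcommand{\gfp}{\mathsf{gfp}\,}
\newcommand{\ea}[1]{\ulcorner #1\urcorner}
\newcommand{\ep}[1]{\lceil #1\rceil}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\NES}{\mathsf{NES}}
\newcommand{\ES}{\mathsf{ES}}
\newcommand{\FF}{\mathsf{FF}}
\newcommand{\AF}{\mathsf{AF}}
\newcommand{\NAF}{\mathsf{NAF}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\bigast}{\mathop{\mbox{\Large$\circledast$}}}
\newcommand{\tn}{\mathfrak{n}}
\newcommand{\tr}{\mathfrak{r}}
\newcommand{\tp}{\mathfrak{p}}
\newcommand{\tl}{\mathfrak{l}}

\begin{document}

\title{A short correctness proof for four decision procedures in polarized intuitionistic propositional logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esp\'{\i}rito Santo, Matthes and Pinto gave algorithms that decide whether a sequent of the focused propositional calculus $\LJP$ has a proof, has finitely many proofs, has a solution (a possibly infinite derivation), or has an infinite solution. We give a short, self-contained proof that these same algorithms terminate and are correct. Each property, or its negation, is a least fixed point on sets of sequents. When a search with loop checking returns ``false'', the calls responsible for that answer already show that the sequent lies outside the fixed point. This argument replaces the calculus of infinite forests, the decontraction operation and the depth-indexed predicates of the original proof. The termination bound also places the four problems in polynomial space. The full embeddings of the calculi $\LJT$ and $\LJQ$ into $\LJP$, and hence the algorithms for these calculi, follow from one further lemma and two tables.
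\end{abstract}

\section{Introduction and Motivation}

Esp\'{\i}rito Santo, Matthes and Pinto \cite{EMP} study bottom-up proof search in $\LJP$, a focused sequent calculus for polarized intuitionistic propositional logic. A run of the search that never gets stuck builds a possibly infinite derivation, called a \emph{solution}. The finite solutions are the proofs, or \emph{inhabitants}. The main result of that paper \cite[Theorems 4.2 and 4.3]{EMP} supplies algorithms for four questions about a sequent $\sigma$. Does $\sigma$ have an inhabitant? Does it have a solution? Are its inhabitants finite in number? Does it have an infinite solution?

Each algorithm computes a finite expression $\F(\sigma)$ and evaluates a recursive predicate on it. The expression records the search tree, cut off wherever a sequent repeats an earlier one up to duplicated hypotheses. The difficulty is to show that these cuts do no harm. Hypotheses are named, so the later sequent can have more solutions than the earlier one, and the search space is in general not a regular tree.

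We prove the result without comparing search spaces. Each of the four properties, or its negation, is the least fixed point $\mu G$ of a monotone operator on sets of sequents. The corresponding algorithm evaluates $G$ recursively and answers ``false'' at the cuts. A final answer ``true'' is then correct by induction. For a final answer ``false'', we collect the sequents that can be reached from the root through calls that all answer ``false'', and close this set under duplication of hypotheses. Its complement is closed under $G$, so it contains $\mu G$, and it does not contain the root.

\smallskip\noindent
\textbf{Comparison with the earlier proof.}
The only previous proof of the full result that we know is the one in \cite{EMP}, which extends \cite{EMP21,EMP19a,EMP19b}. It represents the search space as an infinite forest and relates the members of that forest to solutions. It characterizes four pairs of predicates on forests, and interprets finite expressions as forests. It then handles the cuts by a nested induction over depth-indexed approximations of the predicates. That induction relies on a transformation of forests called decontraction, and on three invariants of expressions (well-bound, guarded and proper). Our proof of the result uses none of these devices. It consists of two observations about the rules, one closure lemma and two propositions, and it quotes only the Knaster--Tarski theorem.

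The calculi, the algorithms and the translations are all taken from \cite{EMP}. Checking a fixed point by stopping at repetitions is familiar from local model checking \cite{SW,Winskel}, and closing the witness under a preorder is a form of coinduction ``up to'' \cite{Pous}. Our contribution is to show that these ideas, applied to sequents, suffice for the whole result.

\smallskip\noindent
\textbf{Plan of the paper.}
Section~\ref{sec:background} recalls $\LJP$ and proves the two facts about its rules. Section~\ref{sec:main} recalls the algorithms and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:ipl} carries it over to $\LJT$ and $\LJQ$, and Section~\ref{sec:final} discusses related work. The appendix, on which nothing else depends, derives the general decidability scheme of \cite{EMP} from the same argument.

\section{Background on the system $\LJP$}\label{sec:background}

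\textbf{Formulas.}
A formula $A$ is either negative ($N$) or positive ($P$). We also need the classes of composite negative formulas $C$, left formulas $L$ and right formulas $R$:
\[
\begin{array}{c}
N::=a^-\mid C\qquad C::=\up P\mid P\supset N\mid N_1\wedge N_2\qquad
P::=a^+\mid\dn N\mid\bot\mid P_1\vee P_2\\[.5ex]
L::=a^+\mid N\qquad R::=a^-\mid P.
\end{array}
\]
Put $\Dn a^+=a^+$, $\Dn N=\dn N$, $\Up a^-=a^-$ and $\Up P=\up P$.

\smallskip\noindent
\textbf{Proof system.}
A context $\Gamma$ is a finite set of declarations $x:L$ with distinct variables. A \emph{sequent} (a logical sequent in \cite{EMP}) has one of the forms
\[
\Gamma\vdash[P]\qquad\Gamma\To N\qquad\Gamma[N]\vdash R\qquad\Gamma\mid P\To A\qquad\Gamma\vdash A.
\]
Sequents of the form $\Gamma\vdash R$ are called \emph{R-stable} and are denoted by $\rho$.

We write a rule instance with conclusion $\sigma$, premises $\sigma_1,\dots,\sigma_k$ and proof-term constructor $f$ as $\sigma\to f(\sigma_i)_i$, and call it a \emph{step of $\sigma$}. Figure~\ref{fig:ljp} lists all steps. Type annotations on constructors are omitted, because the conclusion determines them. Terms are taken up to renaming of bound variables, so the rule that binds $x$ counts as a single step, with some fixed fresh $x$. Every sequent has finitely many steps, and they have distinct constructors.

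\begin{figure}[tb]
\caption{The steps of $\LJP$ (with $i\in\{1,2\}$)}\label{fig:ljp}
\[
\begin{array}{rcll}
\Gamma\vdash[a^+]&\to&x&(x:a^+)\in\Gamma\\
\Gamma\vdash[\dn N]&\to&\thunk(\Gamma\To N)\\
\Gamma\vdash[P_1\vee P_2]&\to&\inj_i(\Gamma\vdash[P_i])\\[.8ex]
\Gamma\To a^-&\to&\ea{\Gamma\vdash a^-}\\
\Gamma\To\up P&\to&\ep{\Gamma\vdash P}\\
\Gamma\To P\supset N&\to&\lambda(\Gamma\mid P\To N)\\
\Gamma\To N_1\wedge N_2&\to&\langle\Gamma\To N_1,\ \Gamma\To N_2\rangle\\[.8ex]
\Gamma[a^-]\vdash a^-&\to&\nil\\
\Gamma[\up P]\vdash R&\to&\cothunk(\Gamma\mid P\To R)\\
\Gamma[P\supset N]\vdash R&\to&(\Gamma\vdash[P])::(\Gamma[N]\vdash R)\\
\Gamma[N_1\wedge N_2]\vdash R&\to&i::(\Gamma[N_i]\vdash R)\\[.8ex]
\Gamma\mid\Dn L\To A&\to&x.(\Gamma,x:L\vdash A)&x\text{ fresh}\\
\Gamma\mid\bot\To A&\to&\abort\\
\Gamma\mid P_1\vee P_2\To A&\to&[\,\Gamma\mid P_1\To A,\ \Gamma\mid P_2\To A\,]\\[.8ex]
\Gamma\vdash C&\to&\dlv(\Gamma\To C)\\
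\Gamma\vdash P&\to&\ret(\Gamma\vdash[P])\\
\Gamma\vdash R&\to&\coret(x,\Gamma[N]\vdash R)&(x:N)\in\Gamma
\end{array}
\]
\end{figure}

\smallskip\noindent
\textbf{Solutions and inhabitants.}
A \emph{solution} of $\sigma$ is a possibly infinite tree that consists of a step of $\sigma$ and a solution of each premise of that step. An \emph{inhabitant} is a finite solution. A sequent is \emph{solvable} if it has a solution and \emph{inhabited} if it has an inhabitant. Given $\sigma$, a solution is determined by the term formed by its constructors, and \cite{EMP} works with these terms. It also requires infinitely many occurrences of $\coret$ on each infinite branch. By Lemma~\ref{lem:paths}(1) below this \emph{parity condition} holds automatically, so the two definitions agree.

\smallskip\noindent
\textbf{Two facts about the rules.}
Suppose that $\sigma$ and $\sigma'$ differ at most in their contexts $\Gamma$ and $\Gamma'$, and that these declare the same set of formulas. We then write $\sigma\le\sigma'$ if $\Gamma\subseteq\Gamma'$, and $\sigma\sqsubseteq\sigma'$ if each formula is declared at least as often in $\Gamma'$ as in $\Gamma$. Thus $\sqsubseteq$ is a preorder, namely $\le$ up to renaming of variables. A \emph{path} is a sequence of sequents in which each one after the first is a premise of a chosen step of its predecessor.

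\begin{lemma}[Paths]\label{lem:paths}
Let $n$ be the number of occurrences of atoms and connectives (including $\bot$ and the shifts) in $\sigma$. On any path starting at $\sigma$:
\begin{enumerate}
\item any $4n$ consecutive steps include a $\coret$ step;
\item any $n(n+1)+1$ occurrences of R-stable sequents include an earlier $\rho$ and a later $\rho'$ with $\rho\le\rho'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every formula on the path is one of the at most $n$ subformulas of $\sigma$.

(1) The total size of the formulas outside the context lies between $1$ and $2n$. The steps $\ea{\cdot}$, $\dlv$ and $\ret$ preserve it, and no two such steps can be consecutive. Every other step except $\coret$ decreases it. Hence $4n$ consecutive steps without $\coret$ would decrease it by at least $2n$, which is impossible.

(2) Contexts only grow along the path, so the set of declared formulas takes at most $n+1$ values. The formula $R$ takes at most $n$ values. Two of the sequents therefore agree in both.
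\end{proof}

\begin{lemma}[Matching]\label{lem:match}
Let $\sigma\sqsubseteq\sigma'$. Every step of either sequent can be matched with a step of the other that has equally many premises, in such a way that $\sigma_i\sqsubseteq\sigma_i'$ for corresponding premises. In particular, if $\sigma$ is solvable (inhabited), then so is $\sigma'$.
\end{lemma}

\begin{proof}
Use the same rule. Only the first and last rules of Figure~\ref{fig:ljp} consult the context. They ask for a declaration of some formula, and both contexts declare the same formulas. The one rule that extends the context adds the same formula on both sides. Finally, matching steps from the root onwards turns a solution of $\sigma$ into a solution of $\sigma'$ of the same shape.
\end{proof}

\section{Fixed-point approach to proof search in $\LJP$}\label{sec:main}

We first recall the algorithms. We then express the four properties as least fixed points, and show that the algorithms compute these fixed points.

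\subsection{Finitary representation and the four algorithms}

\emph{Finitary forests} are the finite expressions
\[
T::=f(T_1,\dots,T_k)\mid T_1+\dots+T_m\mid X^\rho\mid\gfp X^\rho.T,
\]
where $f$ is a constructor, $m\ge0$, and $X$ is a fixed-point variable. A sum with one summand is identified with that summand. For our purposes $\gfp X^\rho$ is only a label.

\begin{definition}[Finitary representation \cite{EMP}]\label{def:F}
A \emph{call} is a pair $(\sigma;\Xi)$, where $\Xi$ is a list of declarations $X:\rho$ with distinct variables. It is a \emph{loop} if $\rho\le\sigma$ for some $X:\rho$ in $\Xi$. In that case $\F(\sigma;\Xi)=X^\sigma$ for the last such $X$. Otherwise,
\[
\F(\sigma;\Xi)=
\begin{cases}
\gfp Y^\sigma.\sum_{\sigma\to f(\sigma_i)_i}f(\F(\sigma_i;\Xi'))_i
&\text{if $\sigma$ is R-stable, with $\Xi'=(\Xi,Y:\sigma)$, $Y$ fresh},\\[.5ex]
\sum_{\sigma\to f(\sigma_i)_i}f(\F(\sigma_i;\Xi'))_i
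&\text{if not, with $\Xi'=\Xi$},
\end{cases}
\]
and the calls $(\sigma_i;\Xi')$ are the \emph{subcalls} of $(\sigma;\Xi)$. We write $\F(\sigma)$ when $\Xi$ is empty.
\end{definition}

The conclusion of a $\coret$ step is R-stable. So by Lemma~\ref{lem:paths}, a chain of subcalls starting at $(\sigma;\Xi)$ has length at most $4n(n^2+n+1)$. The tree of subcalls is therefore finite, and $\F$ is total and computable.

\begin{definition}[Predicates on finitary forests \cite{EMP}]\label{def:V}
Fix connectives $\circledast,\circledcirc\in\{\wedge,\vee\}$ and a predicate $\Pi$ on finitary forests. For truth values $b_1,\dots,b_k$ and $c_1,\dots,c_k$, let
\[
\varphi(b_i;c_i)_i=
\begin{cases}
(\bigwedge_ib_i)\vee(\bigvee_ic_i)&\text{if $\circledcirc$ is $\wedge$},\\
(\bigvee_ib_i)\wedge(\bigwedge_ic_i)&\text{if $\circledcirc$ is $\vee$}.
\end{cases}
\]
For a set $Z$ of sequents, define $\V_Z$ by structural recursion:
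\[
\begin{array}{rcl@{\qquad}rcl}
\V_Z(X^\rho)&\Leftrightarrow&\rho\in Z,&
\V_Z(\sum_jT_j)&\Leftrightarrow&\bigast_j\V_Z(T_j),\\[.5ex]
\V_Z(\gfp X^\rho.T)&\Leftrightarrow&\V_Z(T),&
\V_Z(f(T_i)_i)&\Leftrightarrow&\varphi(\V_Z(T_i);\Pi(T_i))_i.
\end{array}
\]
Finally, $\V_*$ is $\V_{Z_*}$ for $Z_*=\{\sigma\mid\V_\emptyset(\F(\sigma))\}$.
\end{definition}

The function $\varphi$ is monotone in all its arguments, so $\V_Z$ is monotone in $Z$. If $\Pi$ is decidable, then so are $\V_\emptyset$ and $\V_*$. The left part of Figure~\ref{fig:four} defines the four instances $\EF$, $\NES$, $\FF$ and $\AF$ of $\V$. The complements of $\NES_Z$ and $\AF_Z$ are written $\ES_Z$ and $\NAF_Z$.\footnote{Our $\NES_*$ is the instance of the general construction in \cite[Proposition 4.2(4)]{EMP}. The sentence that introduces it in \cite[Section 4.4]{EMP} has $\mathsf{NEF}$ and $\ES$ in two places where that construction has $\NES$. We read these as misprints.}

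\begin{figure}[tb]
\caption{The four algorithms (left) and their fixed points (right)}\label{fig:four}
\[
\begin{array}{lccl|ll}
\V&\circledast&\circledcirc&\Pi&q&K\\\hline
\EF&\vee&\wedge&\text{false}&\emptyset&\text{inhabited sequents}\\
\NES&\wedge&\vee&\text{true}&\text{all sequents}&\text{unsolvable sequents}\\
\FF&\wedge&\wedge&\neg\EF_*&\text{uninhabited sequents}&\text{sequents with finitely many inhabitants}\\
\AF&\wedge&\wedge&\NES_*&\text{unsolvable sequents}&\text{sequents with no infinite solution}
\end{array}
\]
\end{figure}

\subsection{A class of predicates on sequents}

Given $\circledast$, $\circledcirc$ and a set $q$ of sequents, define an operator $G$ on sets $W$ of sequents by
\begin{equation}\label{eq:G}
\sigma\in G(W)\iff\bigast_{\sigma\to f(\sigma_i)_i}\varphi(\sigma_i\in W;\ \sigma_i\in q)_i.
\end{equation}
This operator is monotone. By the Knaster--Tarski theorem \cite{Tarski}, it has a fixed point $\mu G$ that is contained in every $W$ with $G(W)\subseteq W$.

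\begin{proposition}[The four fixed points]\label{prop:four}
In each row of Figure~\ref{fig:four}, $\mu G=K$.
\end{proposition}

\begin{proof}
In the four rows, $\sigma\in G(W)$ says respectively:
\begin{center}
\begin{tabular}{rl}
$\EF$:&some step of $\sigma$ has all its premises in $W$;\\
$\NES$:&every step of $\sigma$ has a premise in $W$;\\
$\FF$:&every step of $\sigma$ has all its premises in $W$ or has an uninhabited premise;\\
$\AF$:&every step of $\sigma$ has all its premises in $W$ or has an unsolvable premise.
\end{tabular}
\end{center}
A solution (inhabitant) of $\sigma$ consists of one of finitely many steps and a solution (inhabitant) of each premise. Hence $G(K)\subseteq K$ in every row, and $\mu G\subseteq K$.

For $\EF$, the converse follows by induction on inhabitants. In the other rows we take $\sigma\notin\mu G=G(\mu G)$ and show $\sigma\notin K$.

For $\NES$, some step of $\sigma$ has all its premises outside $\mu G$. Choosing such a step again at every premise, and so on, builds a solution of $\sigma$.

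For $\FF$ (for $\AF$), some step of $\sigma$ has all its premises inhabited (solvable) and one premise outside $\mu G$. Continuing at that premise gives an infinite path of such steps. For $\AF$, attach solutions to the premises off the path. The result is an infinite solution of $\sigma$. For $\FF$, stop after any number $m\ge1$ of steps and attach inhabitants to all open premises. This gives inhabitants of $\sigma$ of unbounded size.
\end{proof}

Call a set $W$ of sequents \emph{closed under contraction} if $\sigma\sqsubseteq\sigma'$ and $\sigma'\in W$ imply $\sigma\in W$.

\begin{lemma}\label{lem:closed}
If $q$ and $W$ are closed under contraction, then so is $G(W)$.
\end{lemma}

\begin{proof}
Let $\sigma\sqsubseteq\sigma'$ and $\sigma'\in G(W)$. For two steps matched by Lemma~\ref{lem:match}, the condition $\varphi$ in \eqref{eq:G} passes from the step of $\sigma'$ to the step of $\sigma$, since $\varphi$ is monotone. If $\circledast$ is $\vee$, match a step of $\sigma'$ that satisfies the condition with a step of $\sigma$. If $\circledast$ is $\wedge$, match each step of $\sigma$ with a step of $\sigma'$.
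\end{proof}

\subsection{Analysis of the loop check}

\begin{proposition}[Loop checking computes $\mu G$]\label{prop:loop}
Let $\V$ and $G$ be defined with the same connectives. Assume that $q$ is closed under contraction, and that $\Pi(\F(\sigma;\Xi))\Leftrightarrow\sigma\in q$ for all calls. Then, for every call $(\sigma;\Xi)$,
\[
\V_\emptyset(\F(\sigma))\iff\sigma\in\mu G\iff\V_*(\F(\sigma;\Xi)).
\]
\end{proposition}

\begin{proof}
For a call that is not a loop, the definitions and the assumption on $\Pi$ give
\begin{equation}\label{eq:unfold}
\V_Z(\F(\sigma;\Xi))\iff\bigast_{\sigma\to f(\sigma_i)_i}\varphi\bigl(\V_Z(\F(\sigma_i;\Xi'));\ \sigma_i\in q\bigr)_i.
\end{equation}
By induction on the tree of subcalls we obtain, for all calls,
\begin{equation}\label{eq:sharp}
\V_{\mu G}(\F(\sigma;\Xi))\iff\sigma\in\mu G.
\end{equation}
Indeed, for a loop this is the definition of $\V_{\mu G}(X^\sigma)$. For any other call it follows from \eqref{eq:unfold}, \eqref{eq:G} and $G(\mu G)=\mu G$. Since $\V_Z$ is monotone in $Z$, it follows that $\V_\emptyset(\F(\sigma))$ implies $\sigma\in\mu G$.

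Now suppose that $\V_\emptyset(\F(\sigma_0))$ is false. In the tree of calls of $\F(\sigma_0)$, \emph{mark} the root, and recursively mark each subcall $(\sigma;\Xi)$ of a marked call for which $\V_\emptyset(\F(\sigma;\Xi))$ is false. Put
\[
U=\{\sigma'\mid\sigma\sqsubseteq\sigma'\text{ for some marked call $(\sigma;\Xi)$ that is not a loop}\}.
\]
The sequent $\sigma$ of every marked call lies in $U$. Only loops need an argument. There $\rho\le\sigma$ for the sequent $\rho$ of an ancestor call, and that ancestor is marked and is not a loop.

Let $W$ be the complement of $U$. It is closed under contraction, and by Lemma~\ref{lem:closed} so is $G(W)$. Consider a marked call $(\sigma;\Xi)$ that is not a loop. If a premise $\sigma_i$ lies in $W$, then its subcall is unmarked, so $\V_\emptyset(\F(\sigma_i;\Xi'))$ is true. Thus $\sigma\in G(W)$ would make the right side of \eqref{eq:unfold} true for $Z=\emptyset$, whereas the left side is false. So $\sigma\notin G(W)$, and therefore $\sigma'\notin G(W)$ whenever $\sigma\sqsubseteq\sigma'$. This shows that $G(W)$ is disjoint from $U$, that is, $G(W)\subseteq W$. Hence $\mu G\subseteq W$. As $\sigma_0\in U$, we get $\sigma_0\notin\mu G$.

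This proves the first equivalence, which says that $Z_*=\mu G$. The second is then \eqref{eq:sharp}.
\end{proof}

\begin{example}
Let $\rho_m=(x:\up a^+,\,y_1:a^+,\dots,y_m:a^+\vdash b^-)$. The search from $\rho_0$ is deterministic and passes through all the $\rho_m$, while
\[
\F(\rho_0)=\gfp X^{\rho_0}.\coret(x,\cothunk(y_1.\,\gfp Y^{\rho_1}.\coret(x,\cothunk(y_2.Y^{\rho_2})))).
\]
For $\EF$ every call is marked. Although the computation stops at $\rho_2$, the set $U$ contains the entire infinite path, and it witnesses that $\rho_0$ is uninhabited. For $\AF$ the same set witnesses that $\rho_0$ has an infinite solution.
\end{example}

\subsection{Deciding the problems on inhabitants and solutions}

\begin{theorem}[{\cite[Theorems 4.2 and 4.3]{EMP}}]\label{thm:main}
For every sequent $\sigma$ of $\LJP$:
\begin{enumerate}
\item $\sigma$ has an inhabitant iff $\EF_\emptyset(\F(\sigma))$;
\item $\sigma$ has a solution iff $\ES_\emptyset(\F(\sigma))$;
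\item $\sigma$ has finitely many inhabitants iff $\FF_\emptyset(\F(\sigma))$;
\item $\sigma$ has an infinite solution iff $\NAF_\emptyset(\F(\sigma))$.
\end{enumerate}
The conditions on the right are computable, so the four problems are decidable.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:four}, it suffices to check the assumptions of Proposition~\ref{prop:loop} in each row of Figure~\ref{fig:four}. In the first two rows they are trivial. The proposition then also shows that $\neg\EF_*(\F(\sigma;\Xi))$ holds iff $\sigma$ is uninhabited, and that $\NES_*(\F(\sigma;\Xi))$ holds iff $\sigma$ is unsolvable. This is the assumption on $\Pi$ in the last two rows. In those rows $q$ is closed under contraction by the last sentence of Lemma~\ref{lem:match}. Computability follows, row by row, from the remarks after Definitions~\ref{def:F} and~\ref{def:V}.
\end{proof}

\begin{corollary}\label{cor:pspace}
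The four problems are decidable in polynomial space.
\end{corollary}

\begin{proof}
Evaluate \eqref{eq:unfold} for $Z=\emptyset$ depth first, returning ``false'' at loops, without storing $\F(\sigma)$. The recursion has depth $O(n^3)$. Each step adds at most one subformula of $\sigma$ to the context, so every call has polynomial size. In the last two rows, each test $\sigma_i\in q$ is a run of the procedure for one of the first two rows on an input of polynomial size.
\end{proof}

\section{Applications to intuitionistic propositional logic}\label{sec:ipl}

In \cite[Section 5]{EMP} the algorithms are transferred to variants of Herbelin's calculi $\LJT$ and $\LJQ$, by means of translations that are bijective on solutions. We obtain these bijections by comparing rules. Matching a rule with a fragment of a focused derivation is a standard method; see \cite{LM}.

A \emph{block} for a sequent of $\LJP$ is a finite, nonempty tree of steps rooted at that sequent, in which some premises may be left open. These are its \emph{holes}, written $\square$. For any calculus given by steps, solutions and inhabitants are defined as in Section~\ref{sec:background}.

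\begin{lemma}[Blocks]\label{lem:blocks}
Let $\sigma\mapsto\sigma^\circ$ map the sequents of a calculus to sequents of $\LJP$. Suppose that each step $\sigma\to g(\sigma_1,\dots,\sigma_k)$ is assigned a block for $\sigma^\circ$ with holes $\sigma_1^\circ,\dots,\sigma_k^\circ$. Suppose also that, for each $\sigma$, every solution of $\sigma^\circ$ begins with the block of exactly one step of $\sigma$. Then replacing steps by blocks is a bijection from the solutions of $\sigma$ to those of $\sigma^\circ$, and a solution is finite iff its image is.
\end{lemma}

\begin{proof}
Blocks are nonempty and fit together at the holes, so the replacement produces a solution. Conversely, a solution of $\sigma^\circ$ splits uniquely into the block of a step of $\sigma$ and solutions of its holes $\sigma_i^\circ$. Repeating this in the holes determines its unique preimage. The last claim holds because blocks are finite and nonempty.
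\end{proof}

In the rest of this section, $A$, $B$ and $D$ are unpolarized formulas built from atoms $a$ and $\bot$ with $\supset$, $\wedge$ and $\vee$. The letter $R$ stands for an atom, $\bot$ or a disjunction. Contexts declare arbitrary formulas and are translated formula by formula. Bound variables are fresh, $i\in\{1,2\}$, and holes correspond to premises from left to right.

\subsection{System $\LJT$ and its negative embedding}

The steps of $\LJT$ are shown on the left of Figure~\ref{fig:ljt}. The only step of $\Gamma\To R$ leads to $\Gamma\vdash R$ and leaves no trace in the proof term, so these two sequents type the same terms. In the first and last rows we have used this fact to write $\vdash$ in premises where \cite{EMP} has $\To$. The translation of formulas is
\[
\begin{array}{lll}
(A\supset B)^\tn=\dn A^\tn\supset B^\tn,\quad&(A\wedge B)^\tn=A^\tn\wedge B^\tn,\quad&R^\tn=\Up R^\tr,\\
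(A\vee B)^\tr=\dn A^\tn\vee\dn B^\tn,&\bot^\tr=\bot,&a^\tr=a^-.
\end{array}
\]
For $\sigma$ equal to $\Gamma\To A$, $\Gamma\vdash R$ or $\Gamma[A]\vdash R$, the sequent $\sigma^\tn$ is $\Gamma^\tn\To A^\tn$, $\Gamma^\tn\vdash R^\tr$ or $\Gamma^\tn[A^\tn]\vdash R^\tr$, respectively.

\begin{figure}[tb]
\caption{The steps of $\LJT$ and their blocks}\label{fig:ljt}
\small
\[
\begin{array}{rcll|l}
\Gamma\To A\supset a&\to&\lambda x.(\Gamma,x:A\vdash a)&&\lambda(x.\square)\\
\Gamma\To A\supset B&\to&\lambda x.(\Gamma,x:A\To B)&B\text{ not an atom}&\lambda(x.\dlv(\square))\\
\Gamma\To A\wedge B&\to&\langle\Gamma\To A,\ \Gamma\To B\rangle&&\langle\square,\square\rangle\\
\Gamma\To a&\to&(\Gamma\vdash a)&&\ea{\square}\\
\Gamma\To R&\to&(\Gamma\vdash R)&R\text{ not an atom}&\ep{\square}\\[.8ex]
\Gamma\vdash R&\to&x\,(\Gamma[A]\vdash R)&(x:A)\in\Gamma&\coret(x,\square)\\
\Gamma\vdash A_1\vee A_2&\to&\inj_i(\Gamma\To A_i)&&\ret(\inj_i(\thunk(\square)))\\[.8ex]
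\Gamma[a]\vdash a&\to&\nil&&\nil\\
\Gamma[A\supset B]\vdash R&\to&(\Gamma\To A)::(\Gamma[B]\vdash R)&&\thunk(\square)::\square\\
\Gamma[A_1\wedge A_2]\vdash R&\to&i::(\Gamma[A_i]\vdash R)&&i::\square\\
\Gamma[\bot]\vdash R&\to&\abort&&\cothunk(\abort)\\
\Gamma[A_1\vee A_2]\vdash R&\to&[x_j.(\Gamma,x_j:A_j\vdash R)]_{j=1,2}&&\cothunk([x_1.\square,x_2.\square])
\end{array}
\]
\end{figure}

The blocks are found by applying Figure~\ref{fig:ljp} to $\sigma^\tn$. The only choices on the way are between $\ret$ and $\coret$, of the variable in $\coret$, and of an index $i$. Every variable is available for $\coret$, since every $A^\tn$ is negative. The step $\ret$ is unavailable for $R=a$, and for $R=\bot$ it leads to $\Gamma^\tn\vdash[\bot]$, which has no step. For $R\ne a$, neither $\Gamma[a]\vdash R$ nor its translation has a step. Each remaining choice appears exactly once in Figure~\ref{fig:ljt}, so Lemma~\ref{lem:blocks} applies.

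\subsection{System $\LJQ$ and its positive embedding}

The steps of $\LJQ$ are shown on the left of Figure~\ref{fig:ljq}. The translation of formulas is
\[
\begin{array}{rcl@{\qquad}rcl}
a^\tp&=&a^+,&a^\tl&=&a^+,\\
(A\supset B)^\tp&=&\dn(\Dn A^\tl\supset\up B^\tp),&(A\supset B)^\tl&=&A^\tp\supset\up\Dn B^\tl,\\
(A\wedge B)^\tp&=&\dn(\up A^\tp\wedge\up B^\tp),&(A\wedge B)^\tl&=&\up\Dn A^\tl\wedge\up\Dn B^\tl,\\
(A\vee B)^\tp&=&A^\tp\vee B^\tp,&(A\vee B)^\tl&=&\up(\Dn A^\tl\vee\Dn B^\tl),\\
\bot^\tp&=&\bot,&\bot^\tl&=&\up\bot.
\end{array}
\]
For $\sigma$ equal to $\Gamma\To A$ or $\Gamma\vdash[A]$, the sequent $\sigma^\tp$ is $\Gamma^\tl\vdash A^\tp$ or $\Gamma^\tl\vdash[A^\tp]$, respectively.

\begin{figure}[tb]
\caption{The steps of $\LJQ$ and their blocks. A declaration shown after a step must belong to $\Gamma$.}\label{fig:ljq}
\footnotesize
\[
\begin{array}{r@{\;}c@{\;}ll|l}
\Gamma\vdash[a]&\to&x&x:a&x\\
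\Gamma\vdash[A\supset B]&\to&\lambda x.(\Gamma,x:A\To B)&&\thunk(\lambda(x.\dlv(\ep{\square})))\\
\Gamma\vdash[A\wedge B]&\to&\langle\Gamma\To A,\ \Gamma\To B\rangle&&\thunk(\langle\ep{\square},\ep{\square}\rangle)\\
\Gamma\vdash[A_1\vee A_2]&\to&\inj_i(\Gamma\vdash[A_i])&&\inj_i(\square)\\[.8ex]
\Gamma\To D&\to&\langle\Gamma\vdash[D]\rangle&&\ret(\square)\\
\Gamma\To D&\to&x(\Gamma\vdash[A],\ y.(\Gamma,y:B\To D))&x:A\supset B&\coret(x,\square::\cothunk(y.\square))\\
\Gamma\To D&\to&x(i,\ y.(\Gamma,y:A_i\To D))&x:A_1\wedge A_2&\coret(x,i::\cothunk(y.\square))\\
\Gamma\To D&\to&x(y_j.(\Gamma,y_j:A_j\To D))_{j=1,2}&x:A_1\vee A_2&\coret(x,\cothunk([y_1.\square,y_2.\square]))\\
\Gamma\To D&\to&\abort(x)&x:\bot&\coret(x,\cothunk(\abort))
\end{array}
\]
\end{figure}

Again we apply Figure~\ref{fig:ljp}. The formula $A^\tl$ is $a^+$ if $A=a$, and it is negative if $A$ is not an atom. So a variable of atomic type can be used only in the first row of Figure~\ref{fig:ljq}, and any other variable only in $\coret$. Neither $\Gamma\vdash[\bot]$ nor its translation has a step. Once the first step and the index $i$, if any, are chosen, the rest of each block is forced. Each choice appears exactly once in the figure, so Lemma~\ref{lem:blocks} applies.

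\subsection{Application to decision problems}

The parity conditions of \cite{EMP} for $\LJT$ and $\LJQ$ require that an infinite branch pass infinitely often through a step whose block contains $\coret$. They too hold automatically, by Lemma~\ref{lem:paths}(1) applied to the image of the branch. Replacing steps by blocks is exactly the translation of typed terms defined in \cite{EMP}.

\begin{theorem}[{\cite[Section 5]{EMP}}]
Let $\sigma$ be a sequent of $\LJT$ or of $\LJQ$, and let $\sigma^\circ$ be $\sigma^\tn$ or $\sigma^\tp$, respectively. The translation is a bijection from the solutions of $\sigma$ to those of $\sigma^\circ$, and it restricts to a bijection on inhabitants. The four equivalences of Theorem~\ref{thm:main} hold for $\sigma$ with $\F(\sigma^\circ)$ in place of $\F(\sigma)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:blocks} gives the bijections. Hence each of the four properties holds for $\sigma$ iff it holds for $\sigma^\circ$. Apply Theorem~\ref{thm:main} to $\sigma^\circ$.
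\end{proof}

Both translations increase size only linearly, so Corollary~\ref{cor:pspace} also holds for $\LJT$ and $\LJQ$.

\section{Final remarks}\label{sec:final}

\textbf{On the contribution.}
The proof is short for two reasons. First, the predicates are placed on sequents, where duplicating a hypothesis is handled by matching single steps. On forests, the same duplication acts throughout an infinite object. Second, a negative answer of the algorithm supplies its own witness, so there is no need to approximate the fixed point or to count how deep a variable lies below its binder. Beyond finite branching, the proof of Theorem~\ref{thm:main} uses the rules of $\LJP$ only through Lemmas~\ref{lem:paths} and~\ref{lem:match}.

We have not reproved the disjunction and infinity-or-nothing properties of \cite{EMP}, which are separate results. Nor have we reproved its auxiliary statements about arbitrary well-bound, guarded and proper finitary forests, which our argument does not need.

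\smallskip\noindent
\textbf{On related work.}
Stopping the search when a sequent recurs with the same set of hypotheses is a classical way to decide provability \cite{Kleene}, and the polynomial-space bound for intuitionistic provability is well known \cite{Statman}. For implication alone, finiteness of the set of normal inhabitants was decided by Ben-Yelles through bounds on depth (see \cite{Hindley}), and Hirokawa showed the problem to be complete for polynomial space \cite{Hirokawa}. Alves and Broda give a uniform polynomial-space scheme for such problems \cite{AB}. Corollary~\ref{cor:pspace} is the expected analogue for $\LJP$.

Another line of work passes to a finite grammar or graph in which contexts are sets \cite{TAH,WY,DJ}. In particular, Wells and Yakobowski \cite{WY} count proofs in a version of $\LJT$ with conjunction and disjunction. Proposition~\ref{prop:four} is the counterpart, for an infinite set of sequents, of the usual emptiness and finiteness criteria for grammars. A proof of Theorem~\ref{thm:main} along those lines would have to construct the finite quotient, compare its schematic proofs with proof terms, and still show that the loop check of $\F$ evaluates the criteria correctly. Proposition~\ref{prop:loop} does the last of these directly, and the first two are then unnecessary. For a general account of the relation between loop detection and coinduction in inference systems, see \cite{Dagnino}.

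\appendix
\section{Appendix on the general scheme for predicates on forests}

The four algorithms are instances of a scheme \cite[Corollary 4.1]{EMP} that is phrased in terms of infinite forests. We recall the notions needed to state it and derive it from Proposition~\ref{prop:loop}.

A \emph{forest} is a possibly infinite term built from constructors and finite sums, with infinitely many occurrences of $\coret$ on each infinite branch. Sums are associative, commutative and idempotent, so every forest is a finite sum of forests that begin with a constructor. The solution space of $\sigma$ is defined corecursively by
\[
\Sol(\sigma)=\sum_{\sigma\to f(\sigma_i)_i}f(\Sol(\sigma_i))_i,
\]
and it is a forest by Lemma~\ref{lem:paths}(1). The interpretation $\sem T$ of a finitary forest $T$ erases the prefixes $\gfp X^\rho$ and replaces each remaining $X^\rho$ by $\Sol(\rho)$.

Let $\Gamma\subseteq\Gamma'$ declare the same formulas. The \emph{decontraction} $[\Gamma'/\Gamma]T$ acts throughout the forest $T$. It replaces each subterm $x$ or $\coret(x,s)$ with $x$ declared in $\Gamma$ by a sum of copies: one for $x$, and one for each variable of $\Gamma'\setminus\Gamma$ with the same formula.

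Fix $\circledast$, $\circledcirc$ and a predicate $Q$ on forests. Because bound names are immaterial and $Q$ is applied under binders, $Q$ is taken to be invariant under bijective renaming of variables. Let $\PP$ be the least predicate on forests such that
\begin{equation}\label{eq:P}
\PP\Bigl(\sum_jf_j(T_{ji})_i\Bigr)\iff\bigast_j\varphi(\PP(T_{ji});Q(T_{ji}))_i.
\end{equation}
This combines the rule for sums and the rule for constructors in \cite{EMP}, which is legitimate because $\circledast$ is associative, commutative and idempotent.

\begin{proposition}
Let $Q$ be as above, with its complement closed under decontraction, and let $\Pi(T)\Leftrightarrow Q(\sem T)$ for all finitary forests $T$. Then, for all sequents $\sigma$ and finitary forests $T$,
\[
\PP(\Sol(\sigma))\iff\V_\emptyset(\F(\sigma))\qquad\text{and}\qquad\PP(\sem T)\iff\V_*(T).
\]
Both predicates are decidable if $\Pi$ is.
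\end{proposition}

\begin{proof}
Put $q=\{\sigma\mid Q(\Sol(\sigma))\}$. Induction on the tree of subcalls gives $\sem{\F(\sigma;\Xi)}=\Sol(\sigma)$: at a loop this is the definition of $\sem{X^\sigma}$, and elsewhere it is the defining equation of $\Sol$. So $\Pi$ satisfies the assumption of Proposition~\ref{prop:loop}.

Let $\sigma\le\sigma'$, with contexts $\Gamma$ and $\Gamma'$. The steps of $\sigma'$ are those of $\sigma$ in the larger context, together with copies of the steps $x$ and $\coret(x,\cdot)$ for the variables of $\Gamma'\setminus\Gamma$. This remains true of corresponding premises at every depth, since both contexts receive the same fresh declarations. Hence $\Sol(\sigma')=[\Gamma'/\Gamma]\Sol(\sigma)$. By the assumptions on $Q$, the set $q$ is closed under contraction.

By \eqref{eq:P}, the set $\{\sigma\mid\PP(\Sol(\sigma))\}$ is a fixed point of $G$, so it contains $\mu G$. Conversely, a derivation of $\PP(\Sol(\sigma))$ ends with an instance of \eqref{eq:P} in which the $T_{ji}$ are the solution spaces of the premises of the steps of $\sigma$. By induction on that derivation, $\sigma\in G(\mu G)=\mu G$. Proposition~\ref{prop:loop} now gives the first equivalence.

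The second follows by induction on $T$. The case $X^\rho$ is the first equivalence, both sides ignore $\gfp X^\rho$, and \eqref{eq:P} covers sums and constructors. Decidability was noted after Definition~\ref{def:V}.
\end{proof}

\end{document}
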